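# A Short Proof of the Luu–Oettli Condition for Nonsmooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

Luu and Oettli obtained a necessary optimality condition for minimax problems with a compact index set, assuming that the data are upper semicontinuous in the index and obey a first-order upper estimate uniformly in the index. We prove their theorem by means of a single increasing open cover. Their hypothesis of convexity along rays is not needed. Their theorems on subgradients and on constrained programs follow under the corresponding additional assumptions.

Key words: *contingent cone, nonsmooth minimax problem, upper semicontinuity, increasing open cover, subgradient.*

AMS subject classification: Primary: 49 K 35; Secondary: 90 C 48

## 1. Introduction

Throughout, $X$ is a real normed space, $C\subset X$ is nonempty, and $Q$ is a nonempty compact topological space, not necessarily Hausdorff. Given functions $f_\alpha:X\to[-\infty,+\infty]$ $(\alpha\in Q)$, we study the problem

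$$(P)\qquad \text{minimize } F(x):=\sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to } x\in C.$$

Suppose that the difference quotients of the $f_\alpha$ at a local minimizer are asymptotically bounded above, uniformly in $\alpha$, by functions $\varphi_\alpha$, and that the data are upper semicontinuous (u.s.c.) in $\alpha$. The main theorem of Luu and Oettli [5, Theorem 2.2] says that the supremum of the $\varphi_\alpha$ over the active indices is then nonnegative on the contingent cone. It also assumes that each $\varphi_\alpha$ is convex along rays and satisfies $\varphi_\alpha(0)\le0$. Higher-order conditions were given in [6]. Closely related are Danskin's formula for the directional derivative of a maximum [3] and its extensions [1], [2].

Our aim is a simpler proof of this theorem. It is modelled on the proof of Dini's theorem on monotone convergence. The closest earlier argument we know uses nested sets of indices to prove Valadier's formula [8] for a supremum of convex functions (see [4, Section VI.4.4]). There the sets are nested because each $f_\alpha$ is convex. We apply the device to the affine functions $t\mapsto f_\alpha(x_0)+t\varphi_\alpha(d)$ instead, so that no convexity is required of $f_\alpha$ or $\varphi_\alpha$.

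Section 2 contains the proof and compares it with the other arguments known to us. Sections 3 and 4 deduce the three remaining theorems of [5], on subgradients and on constrained programs. Our numbering and comparisons refer to the 1992 report version of [5]. We have not examined the proofs in its journal version or in [6].

## 2. The General Necessary Condition

Fix $x_0\in C$ and put

$$m:=F(x_0),\qquad Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)=m\}.$$

We call a sequence $x_n=x_0+t_nd_n$ *admissible for* $d\in X$ if $t_n\downarrow0$, $d_n\to d$ and $x_n\in C$ for all $n$. Such a sequence converges to $x_0$. The contingent cone $K_C(x_0)$ consists of those $d$ for which an admissible sequence exists.

Let functions $\varphi_\alpha:X\to[-\infty,+\infty]$ $(\alpha\in Q)$ be given.

**Assumption 2.1:**

*(i) The mapping $\alpha\mapsto f_\alpha(x_0)$ is real-valued and u.s.c., and so is $\alpha\mapsto\varphi_\alpha(d)$ for each $d\in K_C(x_0)$.*

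*(ii) If $x_n=x_0+t_nd_n$ is admissible for $d$ and $\varepsilon>0$, then there is an $N$ such that*

$$f_\alpha(x_n)\le f_\alpha(x_0)+t_n\big(\varphi_\alpha(d)+\varepsilon\big)\qquad(\forall n\ge N,\ \forall\alpha\in Q).\tag{2.1}$$

Part (ii) is the uniform upper limit of [5, Assumption 2.1] with its quantifiers written out. Part (i) is among the other hypotheses of [5, Theorem 2.2]. Hence the next statement contains that theorem. Note that $m$ is finite and $Q_0\ne\emptyset$, since a real-valued u.s.c. function attains its maximum on $Q$.

**Theorem 2.2:** *If $x_0$ is a local minimizer for $(P)$ and Assumption 2.1 holds, then*

$$\sup_{\alpha\in Q_0}\varphi_\alpha(d)\ge0\qquad(\forall d\in K_C(x_0)).\tag{2.2}$$

**Proof:** Otherwise there are $d\in K_C(x_0)$ and $\varepsilon>0$ with $\varphi_\alpha(d)<-2\varepsilon$ for all $\alpha\in Q_0$. For $t>0$ let

$$U_t:=\Big\{\alpha\in Q\ \Big|\ \frac{f_\alpha(x_0)-m}{t}+\varphi_\alpha(d)<-2\varepsilon\Big\}.$$

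These sets are open by (i), and they increase as $t\downarrow0$ because $f_\alpha(x_0)\le m$. They cover $Q$, since the fraction is $0$ for $\alpha\in Q_0$ and tends to $-\infty$ for $\alpha\notin Q_0$. By compactness, $U_t=Q$ for all small $t$.

Let $x_n=x_0+t_nd_n$ be admissible for $d$. For all large $n$, (2.1) and $U_{t_n}=Q$ give

$$f_\alpha(x_n)\le f_\alpha(x_0)+t_n\big(\varphi_\alpha(d)+\varepsilon\big)<m-\varepsilon t_n\qquad(\forall\alpha\in Q),$$

so $F(x_n)\le m-\varepsilon t_n<F(x_0)$. As $x_n\in C$ and $x_n\to x_0$, this contradicts local minimality. □

**Remark 2.3:** Minimality was used only in the last sentence. Thus Assumption 2.1 alone yields the following: *if $d\in K_C(x_0)$ and $\sup_{\alpha\in Q_0}\varphi_\alpha(d)<0$, then every sequence $(x_n)$ admissible for $d$ satisfies $F(x_n)<F(x_0)$ for all large $n$.*

**Remark 2.4:** We know of three other routes to (2.2).

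(a) The proof in [5] splits $Q$ into a neighborhood of $Q_0$ and its complement, and extracts two constants on the complement by compactness. It then shortens $d$, using convexity along rays on each part. A third appeal to compactness gives a uniform margin, and only then is an admissible sequence introduced.

(b) The classical argument for Danskin's formula can be adapted, and it also avoids convexity. One selects indices $\alpha_n$ that nearly maximize $f_\alpha(x_n)$ and bounds $\varphi_\alpha(d)$ from above on $Q$. From this one derives $f_{\alpha_n}(x_0)\to m$ and $\liminf_n\varphi_{\alpha_n}(d)\ge0$. Finally one takes a cluster point of $(\alpha_n)$ and passes to the limit in both relations.

(c) One can follow [2, Theorem 2.1 and Corollary 2.2], which are stated for bounded functions and, in the case of the corollary, for compact metric spaces. An upper bound for $\varphi_\alpha(d)$ is used to discard the indices with $f_\alpha(x_0)<m-\delta$. A separate compactness argument then handles the limit $\delta\downarrow0$.

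All three need the finiteness of $m$, as we do. Beyond that, each uses compactness at least twice, and our proof uses it once. Our proof also needs no bound on $\varphi_\alpha(d)$, no change of direction and no selection of indices.

**Remark 2.5:** Infinite values of $\varphi_\alpha(d)$, which occur for the Rockafellar derivatives considered in [5], cause no difficulty. Keep the hypothesis on $f_\alpha(x_0)$. Suppose that $\alpha\mapsto\varphi_\alpha(d)$ is u.s.c., that $\varphi_\alpha(d)<+\infty$ for $\alpha\notin Q_0$, and that (ii) holds with $\max\{\varphi_\alpha(d),-1\}$ in place of $\varphi_\alpha(d)$. If $\varphi_\alpha(d)=+\infty$ for some $\alpha\in Q_0$, then (2.2) is trivial for this $d$. Otherwise the proof, which involves only one direction, applies to the real-valued u.s.c. function $\alpha\mapsto\max\{\varphi_\alpha(d),-1\}$ and gives (2.2) for this $d$.

The argument uses only one property of $Q$: every increasing sequence of open sets that covers $Q$ has $Q$ as a member. This is countable compactness. It also gives $m<+\infty$, through the sets $\{\alpha\mid f_\alpha(x_0)<k\}$. The following example shows that, among spaces in which points are closed, the theorem requires this property.

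**Example 2.6:** Let $Q$ be a space in which points are closed, covered by open sets $\emptyset\neq V_1\subset V_2\subset\cdots$, none of which equals $Q$. The function $k(\alpha):=\min\{j\mid\alpha\in V_j\}$ is then u.s.c. and unbounded. Choose $\alpha_0\in V_1$. Put $a(\alpha_0):=0$ and $a(\alpha):=-1/k(\alpha)$ for $\alpha\ne\alpha_0$. Put $b:=-1$ on $V_1$ and $b:=0$ elsewhere. Both $a$ and $b$ are u.s.c. Take

$$X=\mathbb R,\quad C=[0,\infty),\quad x_0=0,\quad f_\alpha(x)=a(\alpha)+b(\alpha)x,\quad\varphi_\alpha(d)=b(\alpha)d.$$

Assumption 2.1 holds, because $K_C(x_0)=[0,\infty)$ and $|b|\le1$. Since $k$ is unbounded, $F=0$ on $C$, so $x_0$ is a minimizer. But $Q_0=\{\alpha_0\}$ and $\varphi_{\alpha_0}(1)=-1$, so (2.2) fails.

## 3. The Condition in Terms of Subgradients

The passage to subgradients is the separation argument of [5]. We include it for completeness and claim no simplification here.

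Let $X^*$ be the dual of $X$. We write cl for the weak\* closure, co for the convex hull, and cc for the set of finite nonnegative linear combinations. For a closed convex cone $M\subset X$ containing $0$, and for a function $\psi:X\to[-\infty,+\infty]$, put

$$M^*:=\{\eta\in X^*\mid\langle\eta,d\rangle\ge0\ \ \forall d\in M\},\qquad
\partial\psi(0):=\{\xi\in X^*\mid\langle\xi,d\rangle\le\psi(d)\ \ \forall d\in X\}.$$

We call $\psi$ a *support function* if $\partial\psi(0)\ne\emptyset$ and $\psi(d)=\sup_{\xi\in\partial\psi(0)}\langle\xi,d\rangle$ for all $d\in X$.

We use two standard consequences of the Hahn–Banach theorem (see [7, Chapter 3]). First, if a nonempty weak\* closed convex set $S\subset X^*$ does not contain $0$, then $\sup_{\xi\in S}\langle\xi,d\rangle<0$ for some $d\in X$. Second, if $\langle\eta,d\rangle\ge0$ for all $\eta\in M^*$, then $d\in M$.

**Lemma 3.1:** *Let $M$ be as above, and let $A\subset X^*$ be nonempty and convex. If $\sup_{\xi\in A}\langle\xi,d\rangle\ge0$ for all $d\in M$, then $0\in\mathrm{cl}(A-M^*)$.*

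**Proof:** If not, there are $d\in X$ and $\gamma<0$ with $\langle\xi-\eta,d\rangle\le\gamma$ for all $\xi\in A$ and $\eta\in M^*$. Replacing $\eta$ by $s\eta$ and letting $s\to+\infty$ shows that $\langle\eta,d\rangle\ge0$ for all $\eta\in M^*$, so $d\in M$. Taking $\eta=0$ gives $\sup_{\xi\in A}\langle\xi,d\rangle\le\gamma<0$, contrary to the hypothesis. □

The following is [5, Theorem 3.1].

**Theorem 3.2:** *Under the hypotheses of Theorem 2.2, let $M\subset K_C(x_0)$ be a closed convex cone containing $0$, and let $\varphi_\alpha$ be a support function for each $\alpha\in Q_0$. Then*

$$0\in\mathrm{cl}\Big[\mathrm{co}\Big(\bigcup_{\alpha\in Q_0}\partial\varphi_\alpha(0)\Big)-M^*\Big].\tag{3.1}$$

**Proof:** Let $A$ be the convex hull in (3.1). For $d\in M$, Theorem 2.2 gives $\sup_{\xi\in A}\langle\xi,d\rangle=\sup_{\alpha\in Q_0}\varphi_\alpha(d)\ge0$. Apply Lemma 3.1. □

## 4. A Program with Constraints

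Given a further function $f:X\to[-\infty,+\infty]$, consider

$$(MP)\qquad\text{minimize } f(x)\quad\text{subject to } F(x)\le0,\ x\in C.$$

We keep the notation of Section 2 and put

$$D_<:=\Big\{d\in K_C(x_0)\ \Big|\ \sup_{\alpha\in Q_0}\varphi_\alpha(d)<0\Big\},\qquad
D_\le:=\Big\{d\in K_C(x_0)\ \Big|\ \sup_{\alpha\in Q_0}\varphi_\alpha(d)\le0\Big\}.$$

**Assumption 4.1:** *The value $f(x_0)$ is finite, $\varphi:X\to[-\infty,+\infty]$ is u.s.c., and:*

*(i) whenever $x_n=x_0+t_nd_n$ is admissible for $d$,*

$$\varphi(d)\ge\limsup_{n\to\infty}\frac{f(x_n)-f(x_0)}{t_n};$$

*(ii) $D_\le$ is contained in the norm closure of $D_<$.*

The next result is [5, Theorem 4.2], without the convexity along rays and the positive homogeneity of $\varphi$ assumed there. Both served only the shortening of $d$, which is no longer needed.

**Theorem 4.2:** *If $x_0$ is a local minimizer for $(MP)$ and Assumptions 2.1 and 4.1 hold, then $\varphi(d)\ge0$ for all $d\in D_\le$.*

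**Proof:** Let $d\in D_<$, and let $(x_n)$ be admissible for $d$. By Remark 2.3, $F(x_n)<F(x_0)\le0$ for large $n$, so $x_n$ is eventually feasible. Hence $f(x_n)\ge f(x_0)$ for large $n$, and Assumption 4.1 (i) gives $\varphi(d)\ge0$. The set $\{d\mid\varphi(d)\ge0\}$ is closed and contains $D_<$, so it contains $D_\le$ by Assumption 4.1 (ii). □

Finally we recover [5, Theorem 4.5].

**Theorem 4.3:** *Under the hypotheses of Theorem 4.2, let $M\subset K_C(x_0)$ be a closed convex cone containing $0$. Suppose that $\varphi$ and the $\varphi_\alpha$ $(\alpha\in Q_0)$ are support functions and that $\partial\varphi(0)$ is weak\* compact. Then*

$$0\in\partial\varphi(0)+\mathrm{cl}\Big[\mathrm{cc}\Big(\bigcup_{\alpha\in Q_0}\partial\varphi_\alpha(0)\Big)-M^*\Big].\tag{4.1}$$

**Proof:** Let $B$ be the conical hull in (4.1), let $A:=\partial\varphi(0)+B$, and let $d\in M$. If $d\in D_\le$, then $\sup_{\xi\in A}\langle\xi,d\rangle\ge\varphi(d)\ge0$, by $0\in B$ and Theorem 4.2. If $d\notin D_\le$, then some $\xi\in B$ has $\langle\xi,d\rangle>0$, and the supremum over $A$ is $+\infty$.

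Lemma 3.1 therefore gives $0\in\mathrm{cl}(A-M^*)$. The right-hand side of (4.1) contains $A-M^*$. It is weak\* closed, being the sum of a weak\* compact set and a weak\* closed set. Hence it contains $0$. □
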